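\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title[Stable Gray-Scott steady states]
{Stable Nonconstant Steady States of the Gray-Scott System with Equal Diffusivities}
\author{Claude}
\date{Autonomous unpublished manuscript}
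\subjclass[2020]{35K57, 35B35, 35B36, 35Q92}
\keywords{Gray-Scott system, equal diffusivities, stable pattern, convex domain, front locking, boundary layer, stationary pulse}

\begin{document}

\begin{abstract}
We show that the Gray-Scott system with Neumann boundary conditions can sustain nonconstant steady states without any control when its two species diffuse at the same rate, and even when the activator diffuses faster. For each diffusivity ratio $D_u/D_v<3/2$, each dimension and each $N$, there is a nonempty open set of removal and feed rates $(A,B)$ for which every sufficiently large dilation of every smooth bounded domain carries at least $N$ exponentially stable nonconstant steady states. Conversely, if $D_u\ge D_v$ or the dimension is one, all nonconstant steady states on a smooth bounded convex domain are unstable when $D_u/A\ge D_v/B$. Where both results apply, this threshold on the diffusion lengths is sharp. For equal diffusivities it is $A=B$. The stable states are fronts that lock to the boundary through an oscillatory tail.
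\end{abstract}

\maketitle

\section{Introduction}
Diffusion levels out concentrations, so a nonuniform state of a reacting medium can persist only if the reaction works against it. A single equation with Neumann conditions on a convex domain cannot achieve this: all its nonconstant steady states are unstable \cite{CH78,Mat79}. For two species, the familiar remedy is that of Turing, in which a slowly diffusing activator is coupled to a rapidly diffusing inhibitor or substrate. This article studies what remains possible when the activator is not the slower species.

\subsection{The Gray-Scott system and its steady states}
Let $\Om\subset\R^d$, $d\ge1$, be a bounded connected open set with $C^\infty$ boundary; we call such a set a smooth bounded domain. The Gray-Scott system \cite{GS84} for an activator $u$ and a substrate $v$ is
\begin{equation}\label{eq:GS}
\begin{cases}
\partial_tu=D_u\Delta u+u^2v-Au&\text{in }(0,\infty)\times\Om,\\
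\partial_tv=D_v\Delta v-u^2v+B(1-v)&\text{in }(0,\infty)\times\Om,\\
\partial_\nu u=\partial_\nu v=0&\text{on }(0,\infty)\times\partial\Om,
\end{cases}
\end{equation}
with positive constants $D_u,D_v,A,B$. Two ratios will matter:
\[
\sigma:=\frac{D_u}{D_v},\qquad \Theta:=\frac{D_v/B}{D_u/A}.
\]
The second compares the squares of the diffusion lengths $\sqrt{D_v/B}$ and $\sqrt{D_u/A}$.

\begin{definition}
A steady state is a time-independent classical solution $(\overline u,\overline v)^\top$ of \eqref{eq:GS}, and a pattern is a nonconstant steady state. Consider the linearization
\[
\cG=\begin{pmatrix}
D_u\Delta+2\overline u\,\overline v-A&\overline u^2\\
-2\overline u\,\overline v&D_v\Delta-\overline u^2-B
\end{pmatrix}
\]
with Neumann conditions. The steady state is stable if all eigenvalues of $\cG$ have negative real part, and unstable if some eigenvalue has positive real part.
\end{definition}

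The operator $\cG$ is sectorial with compact resolvent. By the principle of linearized stability \cite[\S9.1]{Lun95}, a stable steady state is locally exponentially stable for \eqref{eq:GS} in $C(\overline\Om)^2$, and an unstable one is Lyapunov unstable.

\begin{remark}\label{rem:positive}
Every pattern has positive components. Indeed, the maximum principle applied to $(-D_v\Delta+B+\overline u^2)\overline v=B$ gives $\overline v>0$. Applied to $(-D_u\Delta+A)\overline u=\overline u^2\overline v$, it gives $\overline u>0$ on $\overline\Om$ unless $(\overline u,\overline v)=(0,1)$.
\end{remark}

\subsection{The stability problem}
Patel and Biswas \cite{PB26} consider \eqref{eq:GS} with $D_u=D_v=1$ and $d\le3$. They prove that a localized finite-dimensional feedback stabilizes any steady state different from $(0,1)^\top$, and their emphasis is on the nonconstant ones. Equal diffusivities rule out the Turing instability. It is therefore natural to ask whether, in their setting, \emph{every pattern on a convex domain needs a control to survive}. The answer is yes if $A\le B$, and no for certain parameters with $A/B$ arbitrarily close to $1$.

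\begin{theorem}[Stable patterns]\label{thm:main}
Let $d\ge1$ and fix $D_u,D_v>0$ with $\sigma<3/2$. There are $\eps_0>0$ and a smooth curve $(A_\eps,B_\eps)$, $0\le\eps<\eps_0$, of positive parameters with
\begin{equation}\label{eq:curve}
\sigma A_0=\sigma^2B_0=\tfrac29,\qquad \sigma A_\eps-\sigma^2B_\eps=\eps,
\end{equation}
such that the following holds. For every $\eps\in(0,\eps_0)$ and every integer $N\ge1$, the point $(A_\eps,B_\eps)$ has a neighbourhood $\mathcal O$ with this property: for each smooth bounded domain $\Om\subset\R^d$ there is $R_0>0$ such that, for $R\ge R_0$ and $(A,B)\in\mathcal O$, system \eqref{eq:GS} on $R\Om$ has at least $N$ stable patterns.
\end{theorem}

\begin{theorem}[Instability in convex domains]\label{thm:unstable}
Let $\Om$ be a smooth bounded convex domain, and assume that $\sigma\ge1$ or $d=1$. If $\Theta\le1$, then every pattern of \eqref{eq:GS} is unstable.
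\end{theorem}

Along the curve \eqref{eq:curve} we have $\Theta=1+\eps/(\sigma^2B_\eps)\to1$. Hence the bound $\Theta\le1$ in Theorem~\ref{thm:unstable} is optimal for $1\le\sigma<3/2$ in every dimension, and for $0<\sigma<3/2$ in dimension one. At the parameters $(A_\eps,B_\eps)$ with $\eps>0$ we also obtain infinitely many stable stationary pulses on the line (Proposition~\ref{prop:pulses}).

Stationary one-dimensional Gray-Scott patterns with equal diffusivities were observed numerically by Vastano, Pearson, Horsthemke and Swinney \cite{VPHS87}. The closest rigorous work is that of Hale, Peletier and Troy \cite{HPT99,HPT00}. They used the reduction of the stationary problem to a scalar equation at $\Theta=1$, found explicit pulses and an explicit front on the line, and continued them to nearby parameters. For equal diffusivities their explicit front is stable and their explicit pulses are unstable. The stability theory of Gray-Scott spikes and spots, as in \cite{DGK02,MO98,WW03}, works with widely separated scales. Computer-assisted proofs of the existence of localized patterns and of snaking branches appear in \cite{CB24,BDL25}. We know of no earlier proof that \eqref{eq:GS} has a stable pattern on a bounded convex domain, even an interval, when $D_u\ge D_v$.

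We start from the front of \cite{HPT00}. At its nontrivial end state the Jacobian of the rescaled reaction terms is a Jordan block. When the front is continued into $\Theta>1$, the double eigenvalue becomes a complex pair and the tail of the front oscillates. A Neumann boundary then attracts and repels the front alternately, which produces infinitely many stable positions. These one-dimensional profiles are also stable under transverse perturbations, so each can be placed along the boundary of any large domain.

Locking by oscillatory tails is a well-known mechanism \cite{CER87,KW05}, and our reduction is a version of the methods of Lin \cite{Lin90} and Sandstede \cite{San98}. Layers along an entire boundary were constructed for a scalar equation, where they are unstable, by Malchiodi and Montenegro \cite{MM02}. For $\sigma=1$, Theorem~\ref{thm:unstable} follows from \cite{CH78,Mat79,KW85} after a change of variables. A weighted resolvent inequality, Lemma~\ref{lem:accretive}, supplies both the range $\sigma<3/2$ in Theorem~\ref{thm:main} and the case $\sigma<1$ of Theorem~\ref{thm:unstable}.

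\subsection{Rescaled system and abstract formulation}
Set
\[
p=\sigma u,\qquad w=\sigma u+v-1,\qquad a=\sigma A,\qquad b=\sigma^2B,
\]
so that $\Theta=a/b$. Take $t/\sigma$ and $x/\sqrt{\sigma D_u}$ as new independent variables; this dilates the domain by a fixed factor. For $W=(p,w)^\top$, system \eqref{eq:GS} becomes
\begin{equation}\label{eq:W}
T\partial_tW=\Delta W+F(W),\qquad \partial_\nu W=0,
\end{equation}
where
\[
T=\begin{pmatrix}1&0\\1-\sigma&\sigma\end{pmatrix},\qquad
F(W)=\binom{p^2(1+w-p)-ap}{(b-a)p-bw}.
\]
With $v=1+w-p$, the eigenvalue problem at a steady state $W$ is
\begin{equation}\label{eq:eig}
\Delta Q+F'(W)Q=\lambda TQ,\quad \partial_\nu Q=0,\qquad
F'(W)=\begin{pmatrix}2pv-p^2-a&p^2\\ b-a&-b\end{pmatrix}.
\end{equation}
Its eigenvalues are those of $\cG$ multiplied by $\sigma$. From now on we work with \eqref{eq:W} and \eqref{eq:eig}.

\subsection{Organization of the paper}
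Section~\ref{sec:setting} fixes notation and collects linear tools. We analyse the front in Section~\ref{sec:front} and lock it to a boundary in Section~\ref{sec:lock}. Theorems~\ref{thm:main} and~\ref{thm:unstable} are proved in Sections~\ref{sec:domain} and~\ref{sec:unstable}. Section~\ref{sec:cons} treats pulses and returns to the control problem, and Section~\ref{sec:conclusion} lists what remains open.

\section{Functional setting and notation}\label{sec:setting}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L^2$. The dot product on $\C^2$ is bilinear. The space $C_b^k(I)$ consists of the $\C^2$-valued functions on $I$ with $k$ bounded continuous derivatives. Put
\[
\Lambda:=\{(\lambda,\kappa)\in\C\times\R:\ \re\lambda\ge0,\ \kappa\ge0\}.
\]
The number $\kappa$ will be the square of a transverse wave number. For $\mu>0$,
\begin{equation}\label{eq:cone}
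|\mu\lambda+\kappa|^2\ge\mu^2|\lambda|^2+\kappa^2\qquad\text{on }\Lambda.
\end{equation}

We use two standard facts about ordinary differential equations.
\begin{itemize}
\item[(F1)] Let $M$ be a continuous matrix function on $\R$ whose limits at $\pm\infty$ exist and have no eigenvalue in $[0,\infty)$. Then $\partial_x^2+M:H^2\to L^2$ is Fredholm, and bounded solutions of $Q''+MQ=0$ decay exponentially with their first two derivatives. If $M$ is constant, they vanish. See \cite[Chap.~3]{KP13}.
\item[(F2)] Let a constant matrix $M_0$ have distinct eigenvalues $\mu_j$ with eigenvectors $e_j$, and let $E$ be integrable near $-\infty$. Then $X'=(M_0+E(x))X$ has a basis of solutions of the form $e^{\mu_jx}(e_j+o(1))$ as $x\to-\infty$. This is Levinson's theorem \cite[Chap.~3, \S8]{CL55}.
\end{itemize}

\begin{lemma}\label{lem:bound}
Let $M$ be a bounded matrix function and $(\lambda,\kappa)\in\Lambda$. Suppose that $\Delta Q+MQ=(\lambda T+\kappa)Q$ has a nonzero bounded solution on $\R$, or on a half-line with a Neumann or Dirichlet condition, or on a smooth bounded domain with a Neumann condition. Then $|\lambda|+\kappa\le C_\sigma\norm M_\infty$, where $C_\sigma$ depends only on $\sigma$.
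\end{lemma}
\begin{proof}
In the basis $(1,1)^\top,(0,1)^\top$ we have $T=\operatorname{diag}(1,\sigma)$. For $\zeta\ne0$ with $\re\zeta\ge0$, the norm of $(\zeta-\Delta)^{-1}$ is at most $1/|\zeta|$ on $L^2(\Om)$. On $L^\infty(\R)$ its kernel is $e^{-\sqrt\zeta|x|}/(2\sqrt\zeta)$ and its norm is at most $\sqrt2/|\zeta|$. Half-lines reduce to $\R$ by reflection. Apply these bounds with $\zeta=\lambda+\kappa$ and $\zeta=\sigma\lambda+\kappa$, and use \eqref{eq:cone}.
\end{proof}

\begin{lemma}[Weighted resolvent inequality]\label{lem:accretive}
Let $I$ be $\R$, or a bounded interval with Neumann conditions. Let $p$ be a bounded real $C^1$ function with $(p')^2\le c\,p^2$ for some $c>0$. If $\re\zeta\ge c$, then $K=p^2(\zeta-\partial_x^2)^{-1}$ satisfies
\[
0\le\re\ip{Ky}{y}\le c^{-1}\norm p_\infty^2\norm y^2,\qquad y\in L^2(I;\C).
\]
\end{lemma}
\begin{proof}
The upper bound holds because the resolvent has norm at most $1/c$. For the lower bound, write $y=\zeta z-z''$ and integrate by parts:
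\[
\re\int_Ip^2z\,\overline y\,dx=\int_I\Big(|(pz)'|^2+\big(p^2\re\zeta-(p')^2\big)|z|^2\Big)dx\ge0.\qedhere
\]
\end{proof}

\section{A stable front with an oscillatory tail}\label{sec:front}
In Sections~\ref{sec:front}--\ref{sec:domain} we fix $\sigma\in(0,3/2)$ and write $\eps=a-b$. For $a=b=2/9$, the equation $W''+F(W)=0$ has the solution found in \cite{HPT00}:
\[
\Phi_0=\binom{\phi}{0},\qquad \phi(x)=\frac{2/3}{1+e^{\sqrt2x/3}},\qquad
(\phi')^2=\tfrac29\phi^2\big(1-\tfrac32\phi\big)^2.
\]
It joins $(2/3,0)^\top$ at $-\infty$ to $0$ at $+\infty$. The Jacobian of $F$ at $(2/3,0)^\top$ has the double eigenvalue $-2/9$. This zero of $F$ therefore continues to a smooth family $W_+=(p_+,w_+)^\top$ for $(a,b)$ near $(2/9,2/9)$. Since $pv=a$ at $W_+$,
\[
J_0:=F'(0)=\begin{pmatrix}-a&0\\-\eps&-b\end{pmatrix},\qquad
J_+:=F'(W_+)=\begin{pmatrix}a-p_+^2&p_+^2\\-\eps&-b\end{pmatrix}.
\]
For $(a,b)$ close enough to $(2/9,2/9)$,
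\begin{equation}\label{eq:ends}
\det(\lambda T+\kappa-J_0)\ne0\quad\text{and}\quad\det(\lambda T+\kappa-J_+)\ne0\qquad\text{on }\Lambda.
\end{equation}
Indeed, the first determinant is $(\lambda+\kappa+a)(\sigma\lambda+\kappa+b)$. The second is
\begin{equation}\label{eq:dispersion}
\sigma\lambda^2+\big((1+\sigma)\kappa+b+p_+^2-\sigma a\big)\lambda+(\kappa+p_+^2-a)(\kappa+b)+\eps p_+^2,
\end{equation}
a quadratic in $\lambda$ whose coefficients are positive for all $\kappa\ge0$. By \eqref{eq:ends}, fact (F1) applies to $M-\lambda T-\kappa$ whenever $(\lambda,\kappa)\in\Lambda$ and the limits of $M$ belong to $\{J_0,J_+\}$.

\begin{proposition}\label{prop:front}
There are $\eps_0>0$ and a smooth function $a(\eps)$, with $a(0)=2/9$, such that the following holds for $0<\eps<\eps_0$, $a=a(\eps)$ and $b=a-\eps$. The equation $\Phi''+F(\Phi)=0$ has a solution with $\Phi(-\infty)=W_+$, $\Phi(+\infty)=0$ and $\Phi'\in H^2$. With $\cL=\partial_x^2+F'(\Phi)$:
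\begin{enumerate}
\item If $(\lambda,\kappa)\in\Lambda$ and $Q\ne0$ is a bounded solution of $\cL Q=(\lambda T+\kappa)Q$ on $\R$, then $\lambda=\kappa=0$ and $Q\in\C\Phi'$.
\item There is a real $\Psi\in H^2$ with $\cL^*\Psi=0$, $\int_\R\Psi\cdot\Phi'=1$ and $\mu:=\int_\R\Psi\cdot T\Phi'>0$.
\item $J_+=-S^2$ for a real matrix $S$ with eigenvalues $\alpha\pm i\beta$, where $\alpha,\beta>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: assertions (1) and (2) at $\eps=0$.} The linearization at $\Phi_0$ is
\[
\cL_0=\begin{pmatrix}H&\phi^2\\0&\partial_x^2-\frac29\end{pmatrix},\qquad H=\partial_x^2+2\phi-3\phi^2-\tfrac29.
\]
The self-adjoint operator $H$ has essential spectrum $(-\infty,-2/9]$, and $H\phi'=0$ with $\phi'<0$. Hence $H\le0$ and $\ker H=\C\phi'$. It follows that $0$ is an isolated, algebraically simple eigenvalue of $\cL_0$, with adjoint eigenfunction
\[
\Psi_0=\norm{\phi'}^{-2}\Big(\phi',\ (\tfrac29-\partial_x^2)^{-1}(\phi^2\phi')\Big)^\top.
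\]
Let $Q=(y,z)^\top\neq0$ be bounded and satisfy $\cL_0Q=(\lambda T+\kappa)Q$ with $(\lambda,\kappa)\in\Lambda$. By (F1), $Q\in H^2$. The second equation gives
\[
z=(\sigma-1)\lambda(\zeta-\partial_x^2)^{-1}y,\qquad\zeta=\sigma\lambda+\kappa+\tfrac29,
\]
so $y\ne0$. Testing the first equation with $y$ gives
\[
\lambda q+\ip{(\kappa-H)y}{y}=0,\qquad q:=\norm y^2+(1-\sigma)\ip{\phi^2(\zeta-\partial_x^2)^{-1}y}{y}.
\]
Lemma~\ref{lem:accretive} applies with $c=2/9$ and $\norm\phi_\infty^2=4/9$. It yields
\begin{equation}\label{eq:q}
\re q\ge\min\{1,3-2\sigma\}\norm y^2>0.
\end{equation}
Since $\ip{(\kappa-H)y}{y}\ge0$, the inequality $\re\lambda\ge0$ forces $\ip{(\kappa-H)y}{y}=0$. Thus $\lambda=\kappa=0$, $y\in\C\phi'$ and $z=0$. Moreover, \eqref{eq:q} with $y=\phi'$ and $\zeta=2/9$ shows that
\[
\mu_0:=\int_\R\Psi_0\cdot T\Phi_0'=q/\norm{\phi'}^2>0.
\]

\emph{Step 2: continuation.} Seek $\Phi=\frac32\phi\,W_++Y$, where $Y\in H^2(\R;\R^2)$ is orthogonal to $\Phi_0'$ and $b=a-\eps$. The polynomial $\theta\mapsto F(\theta W_+)$ vanishes at $\theta=0$ and $\theta=1$. Hence $(Y,a,\eps)\mapsto\Phi''+F(\Phi)$ is a smooth map into $L^2$, and it vanishes at $(0,2/9,0)$. Its derivative in $Y$ there is $\cL_0$, an isomorphism onto $\Psi_0^\perp$. Its derivative in $a$ is $\cL_0(\frac32\phi\,\partial_aW_+)-\Phi_0$, whose pairing with $\Psi_0$ is $-\norm{\phi'}^{-2}\int\phi\phi'\ne0$. The implicit function theorem gives $a(\eps)$ and $\Phi=\Phi_\eps$.

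The linearization $\cL_\eps$ differs from $\cL_0$ by a bounded operator of norm $O(\eps)$, and $\cL_\eps\Phi_\eps'=0$. Thus $0$ remains a simple eigenvalue, and the normalized adjoint eigenfunction $\Psi_\eps$ tends to $\Psi_0$ in $L^2$. This proves (2), and also (1) when $\lambda=\kappa=0$.

Suppose that (1) fails along $\eps_n\to0$, with $(\lambda_n,\kappa_n)\in\Lambda\setminus\{0\}$ and $\norm{Q_n}_{H^2}=1$. By Lemma~\ref{lem:bound} we may assume $(\lambda_n,\kappa_n)\to(\lambda,\kappa)\in\Lambda$. Then $(\cL_0-\lambda T-\kappa)Q_n\to0$ in $L^2$. This operator is Fredholm, so a subsequence of $Q_n$ converges to a nonzero element of its kernel. By Step~1, $\lambda=\kappa=0$, and we may renormalize so that $Q_n\to\Phi_0'$. Pairing the equation for $Q_n$ with $\Psi_{\eps_n}$ gives
\[
\mu_0\lambda_n+\kappa_n=o(|\lambda_n|+\kappa_n),
\]
which contradicts \eqref{eq:cone}.

\emph{Step 3: the complex pair.} At $\eps=0$ we have $a+b=p_+^2=4/9$. Along the smooth curve of Step~2, therefore,
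\[
(\operatorname{tr}J_+)^2-4\det J_+=(a+b-p_+^2)^2-4\eps p_+^2=-\tfrac{16}9\eps+O(\eps^2).
\]
For small $\eps>0$ the eigenvalues of $J_+$ are not real. The principal square root $S$ of $-J_+$ satisfies (3).
\end{proof}

We now fix $\eps\in(0,\eps_0)$, together with the objects of Proposition~\ref{prop:front}. All later constants may depend on $\eps$ and $\sigma$.

By (F1), $\Phi'$ and $\Psi$ decay exponentially. In particular $F'(\Phi)-J_+$ is integrable near $-\infty$. The first-order form of $Q''=S^2Q$ has the four eigenvalues $\pm\alpha\pm i\beta$ and the unstable subspace $\{(\xi,S\xi)\}$. Applying (F2) to $\cL$ and $\cL^*$, we find $\xi,\eta\in\R^2\setminus\{0\}$ such that, as $x\to-\infty$,
\begin{equation}\label{eq:tails}
\begin{aligned}
\Phi(x)-W_+&=S^{-1}e^{Sx}\xi+o(e^{\alpha x}),&\Phi'(x)&=e^{Sx}\xi+o(e^{\alpha x}),\\
\Psi(x)&=e^{S^\top x}\eta+o(e^{\alpha x}),&\Psi'(x)&=S^\top e^{S^\top x}\eta+o(e^{\alpha x}).
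\end{aligned}
\end{equation}
As $S$ has no real eigenvalue, $\xi$ and $S\xi$ span $\R^2$. The function $\ell\mapsto\eta\cdot e^{-2S\ell}\xi$ is therefore not identically zero, and
\begin{equation}\label{eq:m}
m(\ell):=\eta\cdot e^{-2S\ell}\xi=m_0e^{-2\alpha\ell}\sin(2\beta\ell+\vartheta)
\end{equation}
for some $m_0>0$ and $\vartheta\in\R$.

\section{Locking of the front at a Neumann boundary}\label{sec:lock}
Let $I_\ell=[-\ell,\infty)$ and $\Pi_\ell Z=\int_{I_\ell}\Psi\cdot Z$. For $Z\in C_b^2(I_\ell)$, integration by parts gives
\begin{equation}\label{eq:green}
\Pi_\ell\cL Z=\Psi'(-\ell)\cdot Z(-\ell)-\Psi(-\ell)\cdot Z'(-\ell)=O\big(e^{-\alpha\ell}\norm Z_{C^1_b}\big).
\end{equation}
We let $\Gamma_\ell Z$ denote either $Z'(-\ell)$ throughout or $Z(-\ell)$ throughout. The second choice is needed only in Section~\ref{sec:cons}.

\begin{remark}\label{rem:fredholm}
Let $M$ be continuous on $I_\ell$ with $M(+\infty)=J_0$, and let $(\lambda,\kappa)\in\Lambda$. Then $Z\mapsto(Z''+(M-\lambda T-\kappa)Z,\ \Gamma_\ell Z)$ is Fredholm of index zero from $C_b^2$ to $C_b^0\times\C^2$. For $M=J_0$ it is invertible, because $J_0-\lambda T-\kappa$ is triangular and its diagonal entries have negative real part. Multiplication by $M-J_0$ is compact from $C_b^2$ to $C_b^0$.
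\end{remark}

\begin{lemma}\label{lem:limits}
Let $\ell_n\to\infty$, and let $Z_n\in C_b^2(I_{\ell_n})$ have bounded norms.
\begin{enumerate}
\item Suppose that $\norm{(\cL-\lambda T-\kappa)Z_n}_\infty\to0$ for some $(\lambda,\kappa)\in\Lambda$ and that $\Gamma_{\ell_n}Z_n\to0$. Then $Z_n(x_n)\to0$ whenever $x_n\in I_{\ell_n}$ and $|x_n|\to\infty$.
\item Suppose that $\norm{\cL Z_n-c_n\Phi'}_\infty\to0$ for some $c_n\in\C$ and that $\Pi_{\ell_n}Z_n=0$. Then $c_n\to0$, $Z_n\to0$ locally uniformly on $\R$, and
\begin{gather}
Z_n'(-\ell_n)+SZ_n(-\ell_n)\to0,\label{eq:robin}\\
\Pi_{\ell_n}\cL Z_n=-2\,\eta\cdot e^{-S\ell_n}Z_n'(-\ell_n)+o(e^{-\alpha\ell_n}).\label{eq:force}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
We pass to subsequences and to $C^1_{\rm loc}$ limits.

(1) A limit of $Z_n(\cdot+x_n)$ is a bounded solution of $Z''+(J-\lambda T-\kappa)Z=0$ with $J\in\{J_0,J_+\}$. It is defined on $\R$, or on a half-line with a homogeneous boundary condition, in which case we reflect it. By \eqref{eq:ends} and (F1), it vanishes.

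(2) The $c_n$ are bounded. A limit $(Z,c)$ of $(Z_n,c_n)$ satisfies $\cL Z=c\Phi'$ on $\R$ and $\int\Psi\cdot Z=0$, with $Z$ bounded. Pairing with $\Psi$ gives $c=0$, and then Proposition~\ref{prop:front}(1) gives $Z=0$. A limit of $Z_n(\cdot-\ell_n)$ is a bounded solution of $Z''=S^2Z$ on $[0,\infty)$, so it satisfies $Z'=-SZ$. This proves \eqref{eq:robin}. Inserting \eqref{eq:tails} and \eqref{eq:robin} into \eqref{eq:green} gives \eqref{eq:force}.
\end{proof}

\begin{lemma}\label{lem:solve}
For all large $\ell$, all $f\in C_b^0(I_\ell)$ and all $g\in\C^2$, the problem
\[
\cL Z=c\,\Phi'+f,\qquad\Gamma_\ell Z=g,\qquad\Pi_\ell Z=0
\]
has a unique solution $(Z,c)\in C_b^2(I_\ell)\times\C$. It satisfies $\norm Z_{C^2_b}+|c|\le C(\norm f_\infty+|g|)$, with $C$ independent of $\ell$.
\end{lemma}
\begin{proof}
By Remark~\ref{rem:fredholm} the problem has index zero, so it suffices to prove the estimate. By the equation, it suffices to estimate $\norm Z_\infty+|c|$. If this is impossible, there are $\ell_n\to\infty$ and solutions with $\norm{Z_n}_\infty+|c_n|=1$ and $\norm{f_n}_\infty+|g_n|\to0$. Lemma~\ref{lem:limits}(2) gives $c_n\to0$ and $Z_n\to0$ locally. Lemma~\ref{lem:limits}(1) then gives $\norm{Z_n}_\infty\to0$, a contradiction.
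\end{proof}

\begin{proposition}[Locked fronts]\label{prop:locked}
For every large integer $n$ there are $\ell_n>0$ and a real solution $W_n$ of
\[
W_n''+F(W_n)=0\ \text{ on }I_{\ell_n},\qquad W_n'(-\ell_n)=0,
\]
which decays exponentially at $+\infty$ with its derivatives. With $\delta_n=e^{-\alpha\ell_n}$, as $n\to\infty$,
\begin{equation}\label{eq:locked}
\begin{gathered}
2\beta\ell_n+\vartheta-2\pi n\to0,\qquad\norm{W_n-\Phi}_{C^2_b}=O(\delta_n),\\
W_n''(-\ell_n)=2Se^{-S\ell_n}\xi+o(\delta_n).
\end{gathered}
\end{equation}
\end{proposition}
\begin{proof}
We first solve $W''+F(W)=c\,\Phi'$, $W'(-\ell)=0$, for $W=\Phi+Y$ and $c\in\R$. With $\cN(Y)=F(\Phi+Y)-F(\Phi)-F'(\Phi)Y$, we require
\begin{equation}\label{eq:reduced}
\cL Y=c\,\Phi'-\cN(Y),\qquad Y'(-\ell)=-\Phi'(-\ell),\qquad\Pi_\ell Y=0.
\end{equation}
On the ball $\norm Y_\infty\le r\le1$ we have $|\cN(Y)|\le C|Y|^2$, and $\cN$ has Lipschitz constant at most $Cr$. Fix $r$ small. For large $\ell$, Lemma~\ref{lem:solve} and the contraction principle give a unique real solution $(Y_\ell,c(\ell))$ with $Y_\ell$ in this ball, and $\norm{Y_\ell}_{C_b^2}\le Ce^{-\alpha\ell}$. After translation of $I_\ell$ to $[0,\infty)$, all operators and data in \eqref{eq:reduced} are norm continuous in $\ell$. Hence $c(\ell)$ is continuous.

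Lemma~\ref{lem:limits}(2) applies to $e^{\alpha\ell}Y_\ell$ along any sequence $\ell\to\infty$. Thus $e^{\alpha\ell}Y_\ell\to0$ locally, and dominated convergence gives $\Pi_\ell\cN(Y_\ell)=o(e^{-2\alpha\ell})$. By \eqref{eq:force} and \eqref{eq:tails}, $\Pi_\ell\cL Y_\ell=2m(\ell)+o(e^{-2\alpha\ell})$. Since $\Pi_\ell\Phi'\to1$, applying $\Pi_\ell$ to \eqref{eq:reduced} gives
\[
e^{2\alpha\ell}c(\ell)=2m_0\sin(2\beta\ell+\vartheta)+o(1).
\]
For large $n$, the intermediate value theorem gives a zero $\ell_n$ of $c$ with $|2\beta\ell_n+\vartheta-2\pi n|\le\pi/2$. The last display forces this quantity to tend to zero. Put $W_n=\Phi+Y_{\ell_n}$.

For large $x$, the point $(W_n,W_n')$ stays in a small neighbourhood of the origin, which is a hyperbolic equilibrium of the stationary equation. It therefore lies on the local stable manifold, and $W_n$ decays exponentially. Finally, \eqref{eq:robin} gives $Y_{\ell_n}(-\ell_n)=S^{-1}\Phi'(-\ell_n)+o(\delta_n)$. By \eqref{eq:tails},
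\[
W_n(-\ell_n)-W_+=2S^{-1}e^{-S\ell_n}\xi+o(\delta_n).
\]
The last formula in \eqref{eq:locked} follows from $W_n''=-F(W_n)$ and $F'(W_+)=-S^2$.
\end{proof}

\begin{proposition}[Stability of the locked fronts]\label{prop:stable}
Let $\cL_n=\partial_x^2+F'(W_n)$. For all large $n$ and all $(\lambda,\kappa)\in\Lambda$, the problem
\[
\cL_nQ=(\lambda T+\kappa)Q\ \text{ on }I_{\ell_n},\qquad Q'(-\ell_n)=0
\]
has no nonzero bounded solution.
\end{proposition}
\begin{proof}
Suppose that, along a subsequence, there are solutions $Q_n$ with $\norm{Q_n}_\infty=1$ and parameters $(\lambda_n,\kappa_n)\in\Lambda$. By Lemma~\ref{lem:bound} we may assume that the parameters converge. By Lemma~\ref{lem:limits}(1), the points where $|Q_n|\ge1/2$ stay in a bounded set. A further subsequence of $Q_n$ thus has a nonzero local limit. By Proposition~\ref{prop:front}(1), this limit is a multiple of $\Phi'$, and
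\[
r_n:=|\lambda_n|+\kappa_n\to0.
\]
After multiplying $Q_n$ by a bounded sequence of constants, we may assume $\Pi_{\ell_n}Q_n=\Pi_{\ell_n}W_n'$. Then $Q_n\to\Phi'$ locally and boundedly.

Put $Z_n=Q_n-W_n'$ and $E_n=F'(W_n)-F'(\Phi)$, so that $\norm{E_n}_\infty=O(\delta_n)$. Since $\cL_nW_n'=0$,
\begin{equation}\label{eq:Z}
\cL Z_n=(\lambda_nT+\kappa_n)Q_n-E_nZ_n,\qquad\Pi_{\ell_n}Z_n=0,
\end{equation}
and $Z_n'(-\ell_n)=-W_n''(-\ell_n)=O(\delta_n)$. Lemma~\ref{lem:solve} gives $\norm{Z_n}_{C_b^2}\le C(r_n+\delta_n)$, after the term $E_nZ_n$ is absorbed. Applying $\Pi_{\ell_n}$ to \eqref{eq:Z} and using dominated convergence, we obtain
\begin{equation}\label{eq:small}
\mu\lambda_n+\kappa_n+o(r_n)=\Pi_{\ell_n}\cL Z_n+\Pi_{\ell_n}(E_nZ_n).
\end{equation}
By \eqref{eq:green}, the right side is $O(\delta_n(r_n+\delta_n))$. Hence \eqref{eq:cone} gives $r_n=O(\delta_n^2)$.

Lemma~\ref{lem:limits}(2) now applies to $Z_n/\delta_n$, with $c_n=0$. This sequence tends to zero locally and boundedly, so $\Pi_{\ell_n}(E_nZ_n)=o(\delta_n^2)$. By \eqref{eq:force}, \eqref{eq:locked} and \eqref{eq:m},
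\[
\Pi_{\ell_n}\cL Z_n=4\,\eta\cdot Se^{-2S\ell_n}\xi+o(\delta_n^2)=-2m'(\ell_n)+o(\delta_n^2)=-(4\beta m_0+o(1))\delta_n^2.
\]
Then \eqref{eq:small} gives $\mu\re\lambda_n+\kappa_n<0$ for large $n$, which is impossible on $\Lambda$.
\end{proof}

For large $n$ we call
\[
U_n(s):=W_n(s-\ell_n)=\Phi(s-\ell_n)+O(\delta_n),\qquad s\ge0,
\]
a \emph{locked profile}. We have $U_n(0)\to W_+\ne0$. The profiles are pairwise distinct for large $n$. Otherwise, since $\ell_{n+1}-\ell_n\to\pi/\beta$, passing to the limit would make $\Phi$ periodic or constant.

\section{Stable patterns in bounded domains}\label{sec:domain}
Fix $d\ge1$ and a locked profile $U$.

\begin{lemma}[Liouville property]\label{lem:liouville}
Let $\re\lambda\ge0$, and let $Q(x',s)$ be a bounded solution of
\[
\Delta Q+F'(U(s))Q=\lambda TQ\ \text{ in }\R^{d-1}\times(0,\infty),\qquad\partial_sQ(x',0)=0.
\]
Then $Q=0$.
\end{lemma}
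\begin{proof}
For $d=1$ this is Proposition~\ref{prop:stable}. Let $d\ge2$, and put $X_0=C_b^0([0,\infty))$ and $X_2=\{Z\in C_b^2([0,\infty)):Z'(0)=0\}$. By Remark~\ref{rem:fredholm} and Proposition~\ref{prop:stable},
\[
P(k)=\partial_s^2+F'(U)-\lambda T-|k|^2:X_2\to X_0
\]
is invertible for every $k\in\R^{d-1}$. Its inverse is smooth in $k$. Given $\psi\in C_c^\infty(\R^{d-1})$, let $G$ be the inverse Fourier transform of $\psi(k)P(k)^{-1}$. This is an operator-valued Schwartz function, and $\Delta_{x'}G+GP(0)=\check\psi\,\mathrm{Id}$ on $X_2$.

By elliptic regularity all derivatives of $Q$ are bounded. We may therefore regard $Q$ as a smooth $X_2$-valued function of $x'$ with bounded derivatives, and integrate by parts:
\[
0=G*\big(\Delta_{x'}Q+P(0)Q\big)=\check\psi*Q.
\]
As $\psi$ is arbitrary, the Fourier transform of $Q(\cdot,s)$ vanishes for every $s$.
\end{proof}

Given a smooth bounded domain $\Om$, choose $h>0$ such that the distance to $\partial\Om$ is smooth on the part of $\overline\Om$ where it is at most $2h$. Let $\rho$ be the distance to $\partial(R\Om)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and define on $R\Om$
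\[
V_R=\chi\Big(\frac{\rho}{hR}\Big)U(\rho).
\]
Then $\partial_\nu V_R=0$. On the support of $V_R$ we have $|\nabla\rho|=1$ and $\Delta\rho=O(1/R)$. Since $U$ decays exponentially,
\begin{equation}\label{eq:residual}
\norm{\Delta V_R+F(V_R)}_\infty\le C_\Om/R\qquad(R\ge1).
\end{equation}
Let $\mathcal D_R$ be the space of all $Q\in\bigcap_{q<\infty}W^{2,q}(R\Om;\C^2)$ such that $\Delta Q$ is continuous on $R\overline\Om$ and $\partial_\nu Q=0$.

\begin{proposition}\label{prop:uniform}
For every $L>0$ there is $C_1>0$ with the following property. For each smooth bounded domain $\Om\subset\R^d$ and all sufficiently large $R$, depending on $\Om$,
\[
\norm Q_\infty\le C_1\norm{\Delta Q+F'(V_R)Q-\lambda TQ}_\infty
\]
whenever $Q\in\mathcal D_R$, $\re\lambda\ge0$ and $|\lambda|\le L$.
\end{proposition}
\begin{proof}
Otherwise, for each $j$ there is a domain $\Om_j$ for which the estimate with constant $j$ fails at arbitrarily large $R$. Choose such a value $R_j$ so large that $h_jR_j\ge j$ and that, in each ball of radius $j$ centred on its boundary, $R_j\Om_j$ is the region above a graph of $C^3$ norm at most $1/j$. After passing to a subsequence we obtain $\lambda_j\to\lambda$, functions $Q_j$ and points $x_j$ with
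\[
|Q_j(x_j)|=\norm{Q_j}_\infty=1,\qquad\norm{\Delta Q_j+F'(V_{R_j})Q_j-\lambda_jTQ_j}_\infty\to0.
\]
Interior and boundary $W^{2,q}$ estimates on unit balls are uniform in $j$, so we can take $C^1_{\rm loc}$ limits after rigid motions.

If $\rho(x_j)\to\infty$ along a subsequence, we centre at $x_j$. The limit is a nonzero bounded solution of $\Delta Q+J_0Q=\lambda TQ$ on $\R^d$. Taking the Fourier transform contradicts \eqref{eq:ends}. If $\rho(x_j)$ is bounded, we centre at the boundary point nearest to $x_j$. The domains converge to a half-space and $V_{R_j}$ converges locally to $U(s)$. The limit of $Q_j$ contradicts Lemma~\ref{lem:liouville}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A_\eps=a(\eps)/\sigma$ and $B_\eps=(a(\eps)-\eps)/\sigma^2$. Fix $\eps\in(0,\eps_0)$ and $N$ distinct locked profiles, and let $U$ be one of them. Apply Proposition~\ref{prop:uniform} with
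\[
L=C_\sigma\Big(1+\sup_{|W|\le\norm U_\infty}|F'(W)|\Big).
\]
The operator $\Delta+F'(V_R):\mathcal D_R\to C(R\overline\Om;\C^2)$ has index zero. For large $R$ it is therefore invertible, and its inverse has norm at most $C_1$ for the supremum norms.

Let $\widetilde F$ be the nonlinearity with parameters $(\widetilde a,\widetilde b)$, where $|\widetilde a-a|+|\widetilde b-b|<\omega$. The function $W=V_R+Y$, with real $Y\in\mathcal D_R$, is a steady state for $\widetilde F$ if
\begin{align*}
(\Delta+F'(V_R))Y={}&-\big(\Delta V_R+F(V_R)\big)-(\widetilde F-F)(V_R+Y)\\
&-\big(F(V_R+Y)-F(V_R)-F'(V_R)Y\big).
\end{align*}
On the ball $\norm Y_\infty\le r\le1$, the right side is bounded by $C_\Om/R+C(\omega+r^2)$ and has Lipschitz constant at most $C(\omega+r)$. Here $C$ does not depend on $\Om$. Choose $r$ small and then $\omega$ small, both independently of $\Om$, and finally take $R$ large. The contraction principle gives a solution $W$ with $\norm{W-V_R}_\infty\le r$. It is classical by elliptic regularity.

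In choosing $r$ and $\omega$ we also require
\[
\norm{\widetilde F'(W)-F'(V_R)}_\infty\le C(\omega+r)\le\min\Big\{1,\frac1{2C_1}\Big\}.
\]
Suppose that $Q$ is an eigenfunction of \eqref{eq:eig}, for $\widetilde F$ and $W$, with $\re\lambda\ge0$. Lemma~\ref{lem:bound} gives $|\lambda|\le L$. Proposition~\ref{prop:uniform} then gives $\norm Q_\infty\le\frac12\norm Q_\infty$, which is absurd. Thus $W$ is stable.

We make these choices for the $N$ profiles at once, with $3r$ smaller than all the numbers $|U_n(0)|$ and $\norm{U_n-U_{n'}}_\infty$, $n\ne n'$, formed from them. For large $R$ the resulting steady states are then nonconstant and pairwise distinct. The condition on $(\widetilde a,\widetilde b)$ defines $\mathcal O$.
\end{proof}

\section{Instability in convex domains}\label{sec:unstable}
We use the following known result. Let $W$ be a nonconstant smooth solution of $\Delta W+f(W)=0$ with Neumann conditions on a smooth bounded convex domain. Assume that the equation is scalar \cite{CH78,Mat79}, or that all off-diagonal entries of $f'(W)$ are positive \cite{KW85}. Then the principal eigenvalue of $\Delta+f'(W)$ is positive.

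\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Let $W=(p,w)^\top$ be a pattern, with $a\le b$. By Remark~\ref{rem:positive}, $p>0$ and $v>0$. For $\lambda\ge0$, consider the operator
\[
\cM_\lambda:=\Delta+F'(W)-\lambda T=
\begin{pmatrix}\Delta+2pv-p^2-a-\lambda&p^2\\ b-a+(\sigma-1)\lambda&\Delta-b-\sigma\lambda\end{pmatrix}
\]
with Neumann conditions. As long as $b-a+(\sigma-1)\lambda\ge0$, it generates a positive semigroup. Its spectral bound $s(\lambda)$ is then an eigenvalue and depends continuously on $\lambda$. If $s(\lambda)=0$, then $\lambda$ is an eigenvalue of \eqref{eq:eig}.

We have $s(0)>0$. For $a<b$ this is the result quoted above. For $a=b$ we have $w=0$, the function $p$ solves $\Delta p+p^2(1-p)-ap=0$, and $\cM_0$ is triangular, so the scalar result applies.

\emph{Case 1: $\sigma\ge1$.} Here $s(\lambda)$ is defined for all $\lambda\ge0$. For large $\lambda$, both components of
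\[
\cM_\lambda(1,1)^\top=(2pv-a-\lambda,\ -a-\lambda)^\top
\]
are negative, so $s(\lambda)<0$ by comparison. Hence $s$ has a positive zero.

\emph{Case 2: $\sigma<1$ and $d=1$.} Now $s$ is defined on $[0,\lambda_0]$, where $\lambda_0=(b-a)/(1-\sigma)$. If $s(\lambda_0)\le0$, then $s$ again has a positive zero. Assume $s(\lambda_0)>0$. Then
\[
\cM_{\lambda_0}=\begin{pmatrix}H_0&p^2\\0&\partial_x^2-b_0\end{pmatrix},\qquad b_0=b+\sigma\lambda_0\ge a,
\]
where $H_0$ is self-adjoint and has a positive eigenvalue. For $0\le\theta\le1-\sigma$ put
\[
T_\theta=\begin{pmatrix}1&0\\\theta&\sigma\end{pmatrix},\qquad\mathcal A_\theta=T_\theta^{-1}\cM_{\lambda_0}.
\]
The operator $\mathcal A_0$ has a positive eigenvalue. If $\tau$ is an eigenvalue of $\mathcal A_{1-\sigma}$, then $\lambda_0+\tau$ is an eigenvalue of \eqref{eq:eig}. It thus suffices to show that no eigenvalue leaves the open right half-plane as $\theta$ varies.

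The function $g=p'/p$ vanishes at both endpoints and satisfies $g'=a-pv-g^2$. At an interior extremum we have $g^2<a$. Hence $(p')^2\le ap^2$. By Lemma~\ref{lem:accretive}, the operator $K_\tau=p^2(b_0+\sigma\tau-\partial_x^2)^{-1}$ satisfies $\re\ip{K_\tau y}{y}\ge0$ for $\re\tau\ge0$.

Let $(y,z)^\top$ be an eigenfunction of $\mathcal A_\theta$ whose eigenvalue $\tau$ has real part zero. Then $p^2z=-\theta\tau K_\tau y$, so $y\ne0$ and
\[
\ip{H_0y}{y}=\tau\big(\norm y^2+\theta\ip{K_\tau y}{y}\big).
\]
The left side is real and the bracket has positive real part. Therefore $\tau=0$.

The kernel of $\mathcal A_\theta$ is $\ker H_0\times\{0\}$. Suppose that $\mathcal A_\theta(y_1,z_1)^\top=(y,0)^\top$ with $y\in\ker H_0$. Then $H_0y_1=y+\theta K_0y$, and pairing with $y$ gives $y=0$. The algebraic multiplicity of $0$ is thus $\dim\ker H_0$ for every $\theta$.

The operators $\mathcal A_\theta$ have a common domain and compact resolvent, and they depend analytically on $\theta$. The matrices $T_\theta$ are uniformly diagonalizable, so the proof of Lemma~\ref{lem:bound} bounds their eigenvalues with $\re\tau\ge0$ uniformly. We have shown that the only possible eigenvalue on the imaginary axis is $0$, and that its multiplicity is constant. By the continuity of finite systems of eigenvalues \cite[Chap.~IV, \S3.5]{Kat95}, the total multiplicity in $\{\re\tau>0\}$ is constant. It is positive at $\theta=0$, hence also at $\theta=1-\sigma$.
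\end{proof}

\section{Consequences and special cases}\label{sec:cons}
The locking does not require a physical boundary: a front also locks to its mirror image.

\begin{proposition}[Stable pulses]\label{prop:pulses}
Let $0<\sigma<3/2$ and $(A,B)=(A_\eps,B_\eps)$ with $0<\eps<\eps_0$. For all large $n$, the function $U_n(|x|)$ is a stationary solution of \eqref{eq:W} on $\R$ that decays at $\pm\infty$. The $L^2$ spectrum of its linearization consists of the algebraically simple eigenvalue $0$ and a subset of $\{\re\lambda\le-\gamma_n\}$, for some $\gamma_n>0$. In particular, it is orbitally exponentially stable in $H^1(\R)^2$.
\end{proposition}
\begin{proof}
The linearization is sectorial, and it is a relatively compact perturbation of $T^{-1}(\partial_x^2+J_0)$. Its spectrum in $\{\re\lambda>-\min(a,b/\sigma)\}$ therefore consists of isolated eigenvalues of finite multiplicity. It preserves parity, and Proposition~\ref{prop:stable} excludes even eigenfunctions with $\re\lambda\ge0$.

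For odd eigenfunctions, repeat the proof of that proposition with the condition $Q_n(-\ell_n)=0$. Now $Z_n=Q_n-W_n'$ satisfies \eqref{eq:Z} and $Z_n(-\ell_n)=0$, so Lemma~\ref{lem:solve} gives $\norm{Z_n}_{C_b^2}\le Cr_n$. The right side of \eqref{eq:small} is then $O(\delta_nr_n)$. For large $n$ this forces $r_n=0$ and $Z_n=0$, so only the translation mode remains.

A generalized eigenfunction would give a bounded solution of $\cL_nZ=TW_n'$ with $Z(-\ell_n)=0$. Subtracting a multiple of $W_n'$, we may assume $\Pi_{\ell_n}Z=0$. Lemma~\ref{lem:solve} gives $\norm Z_{C_b^2}\le C$. Applying $\Pi_{\ell_n}$ and \eqref{eq:green} gives $\mu+o(1)=O(\delta_n)$, which fails for large $n$. Orbital stability follows from these spectral properties by the standard theorem for stationary waves; see \cite[\S\S5.1, 5.4]{Hen81}.
\end{proof}

\begin{remark}[When feedback is needed]
Let $D_u=D_v=1$ and $d\le3$, as in \cite{PB26}. The feedback constructed there acts on the eigenvalues of $\cG$ with $\re\lambda\ge-4\gamma$, where $\gamma$ is the desired decay rate. If $A\le B$ and $\Om$ is convex, every pattern has such an eigenvalue for every $\gamma>0$, and no pattern is stable without control. For the patterns of Theorem~\ref{thm:main} there is no such eigenvalue when $\gamma$ is small. A control then serves only to accelerate the decay.
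\end{remark}

\begin{remark}[Shape and number of the patterns]
At $(A,B)=(A_\eps,B_\eps)$, the fixed-point equation and \eqref{eq:residual} give $W=U_n(\rho)+O(1/R)$ for each fixed large $n$. The activator thus fills a layer of thickness about $\ell_n$ along the whole boundary, and the interior is close to the trivial state. Consecutive thicknesses differ by about $\pi/\beta$. Since $N$ is arbitrary, the number of stable patterns at these parameters tends to infinity with $R$.
\end{remark}

\begin{remark}[The range of $\sigma$]
The bound $3/2$ comes from \eqref{eq:q}, and we do not claim that it is optimal. The construction cannot extend past $\sigma=3$. At $\eps=\kappa=0$ the middle coefficient of \eqref{eq:dispersion} is $\frac29(3-\sigma)$, so the state $W_+$ itself is unstable beyond that value.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For suitable feed and removal rates and on large domains, the Gray-Scott system has many stable patterns at every diffusivity ratio $D_u/D_v<3/2$, in particular with equal diffusivities. On convex domains, when $D_u\ge D_v$ or $d=1$, stability requires the diffusion length of the activator to be shorter than that of the substrate. Where both theorems apply, an arbitrarily small difference between the two lengths is enough.

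Our argument gives no explicit values for $\eps_0$, $R_0$ or the size of $\mathcal O$. It also leaves open whether Theorem~\ref{thm:unstable} holds for $D_u<D_v$ in dimensions $d\ge2$, and whether stable patterns on convex domains disappear altogether once $D_u/D_v$ is large.

\end{document}
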